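\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Tight Logarithmic Competitive Ratio for FIFO Node Scheduling of Shortest-Path Bursts in Unit Disk Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a simple multihop wireless network, each node keeps its own packets and the packets it relays in one first-in-first-out (FIFO) queue, and the scheduler decides only which nodes transmit. We determine, up to a constant factor, the worst-case cost of this architecture for the delivery time of large bursts on shortest-path routes in unit disk networks. We propose a randomized distributed algorithm, \emph{Random Opening}, that uses no per-flow information. On any network with $n$ nodes, it delivers a shortest-path burst with congestion $C$ and dilation $D$ in $O(C\log n+D\log^3 n)$ expected data slots. On unit disk networks this is $O(\log n)$ times the optimum over all schedules, FIFO or not, plus a term bounded independently of the burst. The factor is tight. On the square grid there are shortest-path bursts for which every FIFO schedule, even one computed with full knowledge of the routes, is $\Omega(\log n)$ times slower than the optimum. Randomization is necessary: on the grid, every deterministic scheduler without route information, including deterministic load equalization, loses a factor $\Omega(n^{1/4})$. For arbitrary simple routes in networks of bounded degree, a variant of the algorithm is within a polylogarithmic factor of the optimum.
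\end{abstract}

\begin{IEEEkeywords}
Multihop wireless networks, Node scheduling, FIFO queues, Delivery time, Competitive analysis.
\end{IEEEkeywords}

\section{Introduction}

The nodes of a multihop wireless network act both as sources and as relays, and nearby nodes cannot transmit together. Node scheduling is the simplest way to share the channel. Every node has one FIFO queue, and a node that is given a slot sends the packet at the head of that queue. The scheduler never has to know which flow a packet belongs to.

The throughput of such simple architectures has been studied in depth. The back-pressure policy of~\cite{TE} is throughput optimal but keeps per-flow queues. Policies without per-flow queues were given in~\cite{JJS,LS}, and proportionally fair scheduling was shown in~\cite{BDW} to be throughput optimal with FIFO queues. These results concern stationary arrivals. They do not compare the time needed to deliver a given burst with the shortest possible time.

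Delivery time is well understood when the scheduler controls individual packets. Leighton, Maggs and Rao~\cite{LMR} proved that packets on given paths in a wired network can be delivered in time $O(\text{congestion}+\text{dilation})$. Randomized local algorithms attain this bound up to a polylogarithmic additive term, on shortest paths~\cite{MV} and on general paths~\cite{OR}. Reference~\cite{HPRSZ} obtains a deterministic polylogarithmic ratio by designing the routes and the forwarding rules together. Wireless interference is treated in~\cite{KMPS,Kes}. All these methods assign delays or priorities to individual packets. A node scheduler cannot do so: a node that postpones one of its own packets also blocks everything it is asked to relay.

On the negative side, some instances with unit packets need $(1+\varepsilon)(\text{congestion}+\text{dilation})$ steps~\cite{Rot}. Unbounded gaps are known for shop scheduling with unequal operation lengths~\cite{FS}, and for flow shops in which jobs may not pass each other~\cite{PSW}. Work-conserving FIFO is unstable under adversarial traffic of arbitrarily low rate~\cite{BGL}. None of these results limits a FIFO scheduler for unit packets that may idle.

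Our starting point is the \emph{Local Voting} algorithm of Vergados, Amelina, Jiang, Kralevska and Granichin~\cite{LV}. Their network has unit disk connectivity, two-hop interference, shortest-path routes and one FIFO queue per node. Their goal is a short end-to-end delivery time without per-flow information. They pursue it by equalizing the ratio of queue length to allocated slots, which targets the delay at individual nodes, and they assess the end-to-end effect by simulation. This leaves the underlying question open: how close to the shortest delivery time can a scheduler of this kind come? We know of no earlier guarantee in this model better than the product of congestion and dilation.

In this paper we answer the question for large bursts. Let $n$ be the number of nodes, $C$ the congestion of a two-hop neighborhood, and $D$ the length of the longest route.
\begin{itemize}
\item The \emph{Random Opening} algorithm delivers every burst with shortest-path routes, on any graph, in $O(C\log n+D\log^3n)$ slots, both in expectation and with high probability (Theorem~\ref{thm:upper}). On unit disk networks this is within a factor $O(\log n)$ of the optimum whenever $C\ge D\log^2n$. A node computes its slot requests from its own queue length, a common clock, $n$ and private random bits. Local reservation messages are not counted in the delivery time.
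\item No FIFO scheduler has a better guarantee for large bursts. On the square grid, some shortest-path bursts need $\Omega((C+D)\log n)$ slots under every FIFO schedule, although $O(C+D)$ slots suffice without FIFO (Theorem~\ref{thm:lower}). The proof does not use interference. Thus the bound of~\cite{LMR} fails when own and relayed packets share a FIFO queue.
\item On the same grid, every deterministic scheduler without route information loses a factor $\Omega(n^{1/4})$ (Theorem~\ref{thm:det}). This includes Local Voting and Longest Queue First with any deterministic tie-breaking. The argument adapts the idea behind the lower bound for nonpredictive strategies in~\cite{LMR}.
\end{itemize}
For arbitrary simple routes in networks of bounded degree, the upper bound holds with an additional factor $O(\log^2n)$ (Theorem~\ref{thm:simple}).

The algorithm starts with every node holding packets back, and it turns the nodes into immediate relays at random times. Its outline resembles randomized list contraction~\cite{MR}. It also uses the frames of stop-and-go queueing~\cite{Gol}, the random delays of~\cite{LMR}, and a count of disjoint witnesses in the manner of~\cite{ET}. The new difficulty is that a node has to empty its queue while other nodes are emptying theirs into it.

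Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} describes the algorithm and states its guarantees, which are proved in the Appendix. Section~\ref{sec:eval} compares it with all other FIFO schedulers, and Section~\ref{sec:concl} concludes.

\section{Network Model and Delivery Time}\label{sec:model}

The network is a connected graph $G$ with $n\ge2$ nodes and hop distance $d(\cdot,\cdot)$. Let $\Gamma(u)=\{v:d(u,v)\le2\}$ be the two-hop neighborhood of $u$, including $u$. A set of nodes is \emph{conflict-free} if its members are pairwise at distance at least three. In a \emph{unit disk network} the nodes are points in the plane, and two nodes are adjacent when they are closer than a common range. The square grid is an example.

A \emph{burst} is a finite set of packets. Each packet has a route, which is a simple path with at least one edge, and it starts in the queue of the first node of its route. The nodes of the route other than the last are its \emph{senders}. Queues are unbounded, and their initial order is arbitrary.

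Slots are numbered $1,2,\ldots$. In each slot a conflict-free set of nodes transmits. In a \emph{FIFO schedule}, each of these nodes sends the packet at the head of its queue to the next node of that packet's route. The packet leaves the network if this node is its destination, and otherwise it joins the tail of the queue. The \emph{delivery time} $T$ is the last slot in which a packet is sent, or $\infty$ if some packet is never delivered.

Let $\ell(v)$ be the number of packets that have $v$ as a sender. The \emph{congestion} is
\[
C=\max_u\sum_{v\in\Gamma(u)}\ell(v),
\]
and the \emph{dilation} $D$ is the largest number of hops in a route. Our benchmark $\OPT$ is the shortest delivery time, for the same routes and conflicts, when a transmitting node may send any packet that it holds.

\begin{definition}
A FIFO scheduler is \emph{blind} if its decisions depend only on $G$, the past and present queue lengths, the senders and receivers of past transmissions, and its own random bits.
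\end{definition}

\begin{definition}\label{def:comp}
A scheduler is \emph{$\rho$-competitive} on $G$ if there is a constant $\beta$, independent of the burst, such that $\E T\le\rho\,\OPT+\beta$ for every burst with shortest-path routes. The burst is fixed before any random bits are drawn.
\end{definition}

\begin{lemma}[The benchmark]\label{lem:opt}
We always have $\OPT\ge D$. On a unit disk network, $\OPT\ge C/25$. On a graph of maximum degree $\Delta$, $\OPT\ge C/(1+\Delta^2)$. On the square grid, $\OPT=O(C+D)$.
\end{lemma}

\begin{IEEEproof}
The first bound is immediate, and the third follows from $|\Gamma(u)|\le1+\Delta^2$. For the second, take the range as the unit of length. Open disks of radius $1/2$ around the nodes of $\Gamma(u)$ that transmit in one slot are disjoint and lie within distance $5/2$ of $u$. Hence there are at most $25$ of them.

For the last bound we use the theorem of~\cite{LMR}. It states that packets on edge-simple paths of length at most $h$, with at most $c$ paths through any edge, can be delivered in $O(c+h)$ steps with at most one packet per edge and step. Apply it after replacing every node by a directed edge. In the resulting schedule each node sends at most one packet per step. Replace each step by five slots, and give node $(x,y)$ the slot $(x+2y)\bmod5$. Distinct nodes within distance two receive different slots.
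\end{IEEEproof}

\begin{lemma}[No overtaking]\label{lem:fifo}
Suppose that $v_1,\ldots,v_k$ are consecutive senders of two packets. Suppose also that the first packet starts at $v_1$ and the second does not. Then, in every FIFO schedule, $v_k$ sends the second packet only after it has sent the first.
\end{lemma}

\begin{IEEEproof}
The first packet joins the queue of $v_1$ earlier than the second. A packet that joins $v_i$ earlier is sent earlier, and so it joins $v_{i+1}$ earlier.
\end{IEEEproof}

\section{The Proposed Node Scheduling Algorithm: Random Opening}\label{sec:alg}

A node is either \emph{closed} or \emph{open}. A closed node stores the packets that it receives and occasionally releases some of them. An open node forwards every packet in the next frame. Once all nodes are open, the burst has been delivered.

By Lemma~\ref{lem:fifo}, a node can serve as an immediate relay only after it has emptied its queue. It has to do so slowly, since otherwise the released packets would pile up at open nodes. Meanwhile it receives further packets. The algorithm therefore lets a small random set of closed nodes release their queues repeatedly, with shrinking quotas. Each repetition involves only the packets that have met nothing but chosen nodes so far, and these become geometrically rarer.

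\subsection{The Algorithm}

Time is divided into epochs, epochs into phases, phases into steps, and steps into frames. All their lengths are fixed in advance. Table~\ref{tab:par} gives the parameters of epoch $j=0,1,2,\ldots$.

\begin{table}[ht]
\caption{Parameters of epoch $j$}\label{tab:par}
\centering
\begin{tabular}{|l|l|}
\hline
$\lambda=\max\{32,\lceil\log_2n\rceil\}$ & Logarithmic size of the network\\
$R=2^{16}\lambda$ & Number of phases\\
$M=\lambda2^j$ & Quota in step $0$\\
$m_s=M/16^s$ & Quota in step $s$\\
$S=\min\{s:m_s<1\}$ & Number of steps in a phase, indexed $0,\ldots,S-1$\\
$H=2^{\min\{j,\lambda\}}$ & A step has $3H$ frames, indexed from $0$\\
$b_s=\lceil M2^{-s}/H\rceil$ & Size of a group of packets in step $s$\\
$F_s=160(\lambda+s)b_s$ & Number of slots in a frame of step $s$\\
\hline
\end{tabular}
\end{table}

\emph{Epochs.} At the start of an epoch all nodes become closed. A node that opens stays open until the epoch ends.

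\emph{Phases.} At the start of a phase, each closed node becomes \emph{active} for that phase, independently with probability $1/32$. An active node proceeds as follows, where $q$ is its queue length at the start of the current step.
\begin{enumerate}
\item In step $0$ it releases its first $\min\{q,M\}$ packets. If $q>M$, it \emph{withdraws} from the later steps of the phase.
\item In step $s\ge1$, if it has not withdrawn and $q\le m_s$, it releases all $q$ packets. If $q>m_s$, it withdraws and releases nothing.
\item At the end of the phase it opens, provided that it has not withdrawn and its queue is empty.
\end{enumerate}

\emph{Steps.} A node that releases packets in step $s$ divides them, in queue order, into groups $0,\ldots,H-1$ of at most $b_s$ packets. This is possible because $m_s\le Hb_s$. It draws an offset $\xi$ uniformly from $\{0,\ldots,H-1\}$. In frame $\xi+i$ it requests as many slots as group $i$ has packets. Closed nodes make no other requests. In every frame, an open node requests as many slots as it holds packets at the start of the frame.

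\emph{Frames.} Each slot is given to a maximal conflict-free set of the nodes whose requests are not yet met. Ties are broken by any blind rule that does not anticipate future random choices. Unmet requests lapse when the frame ends.

Only the last rule involves other nodes. As in~\cite{LV}, we assume that slots are reserved by messages within two-hop neighborhoods, and we count data slots only. On graphs of bounded degree these messages can be avoided. One fixes a partition of the nodes into $\chi=O(1)$ conflict-free sets, serves the sets cyclically, and lengthens the frames by the factor $\chi$. This meets every request of at most $F_s$ slots, which is all that the analysis needs.

\emph{Example.} Suppose that the closed senders on the route of a packet are $v_0,v_1,v_2,\ldots$, and that $v_0$ and $v_1$ are active while $v_2$ is not. If the quotas are respected, the packet travels to $v_1$ in step $0$ and to $v_2$ in step $1$. It then waits at $v_2$ for a later phase, and it does not prevent $v_0$ or $v_1$ from opening.

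\subsection{Delivery Time of Random Opening}

\begin{theorem}\label{thm:upper}
On every graph, Random Opening delivers every burst with shortest-path routes in
\[
O(C\log n+D\log^3n)
\]
slots, both in expectation and with probability at least $1-n^{-3}$. The implied constant is absolute. In particular, the algorithm is $O(\log n)$-competitive on every unit disk network.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The algorithm needs neither $C$ nor $D$. If the packets are generated at fixed times up to slot $t_0$, instead of being present at the start, the bound increases by $O(t_0)$.

Shortest paths ensure that packets released by one node at well separated times do not meet again. On other routes they can meet, and a single offset per node is not enough. Random offsets at all dyadic scales give the following result, which is proved in Appendix~\ref{app:simple}.

\begin{theorem}\label{thm:simple}
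Suppose that the routes are arbitrary simple paths, and that the nodes know a bound $\nu$ on the number of senders that a route has in any set $\Gamma(u)$. Then a blind variant of Random Opening delivers the burst in $O(\nu(C\log^3n+D\log^5n))$ slots, both in expectation and with probability at least $1-n^{-3}$. On a graph of maximum degree $\Delta$ one may take $\nu=1+\Delta^2$.
\end{theorem}

\section{Evaluation}\label{sec:eval}

We evaluate the algorithm by worst-case lower bounds for its competitors. All instances use shortest-path routes on the $g\times g$ grid, so that $n=g^2$.

\subsection{The Test Networks}

We describe each instance on a directed acyclic graph with $N<g$ vertices and then transfer it to the grid. Number the vertices $1,\ldots,N$ in topological order, and place vertex $i$ at the node $(i,i)$. Replace an arc $i\to j$ by the horizontal segment from $(i,i)$ to $(j,i)$, followed by the vertical segment to $(j,j)$. A packet whose path ends at vertex $i$ gets the destination $(i+1,i)$, so every vertex of its path is a sender.

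Both coordinates are nondecreasing along the resulting routes. They are therefore shortest paths, and $D<2N$. Packets that share a subpath in the acyclic graph share all the corresponding grid nodes. The node $(x,y)$ sends only packets whose paths contain vertex $x$ or vertex $y$, and $|\Gamma(u)|\le13$. Hence, if every vertex lies on the paths of at most $c$ packets,
\begin{equation}\label{eq:embed}
C\le26c.
\end{equation}

\subsection{Comparison with Arbitrary FIFO Schedules}

\begin{theorem}\label{thm:lower}
Let $g\ge8$, let $K=\lfloor\log_4(g/2)\rfloor$, and let $L$ be a positive multiple of $64^K$. On the $g\times g$ grid there is a shortest-path burst of at most $gL$ packets, with $C\le52L$ and $D\le L$, for which every FIFO schedule has
\[
T>KL/8.
\]
This holds for every order of the initial queues. In particular, $T=\Omega(\log n)\cdot\OPT$.
\end{theorem}

The idea is that a node shared by many connections spreads their completion times over $\Omega(L)$ slots. A connection that follows two others has to wait for the later of them. If the pairs are well mixed, most of the followers are late. Each repetition of this construction adds $\Omega(L)$ to the typical completion time, while the added congestion decreases geometrically.

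\begin{lemma}[Mixing]\label{lem:mix}
For every even $P\ge2$ there is a $32$-regular bipartite multigraph with $P$ vertices on each side that has the following property. If $A$ and $B$ are sets of at most $P/2$ vertices on opposite sides, then at most $3/8$ of the edges join $A$ to $B$.
\end{lemma}

\begin{IEEEproof}
Take the union of $32$ independent uniform perfect matchings. It suffices to consider $|A|=|B|=P/2$. The number of edges between $A$ and $B$ is a sum of $32$ independent hypergeometric variables with $16P$ draws in total, and its mean is $8P$. Hoeffding's exponential moment bound also holds for sampling without replacement~\cite{Hoe}. So this number exceeds $12P$ with probability at most $\exp(-2(4P)^2/(16P))=e^{-2P}$. There are at most $4^P$ pairs $(A,B)$, and $4^Pe^{-2P}<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
\emph{The graph.} A \emph{block} of level $k$ is an acyclic graph with an entry, an exit, and a list of $64^k$ paths from the entry to the exit, called \emph{tracks}. A path may occur in the list more than once. A block of level $0$ is a single vertex with one track.

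A block of level $k+1$ consists of four disjoint blocks of level $k$, two \emph{left} and two \emph{right}, together with a new entry $e$ and a new exit $w$. Arcs lead from $e$ to the left entries, from the left exits to the right entries, and from the right exits to $w$. There are $P=2\cdot64^k$ left tracks and $P$ right tracks. Join them by the multigraph of Lemma~\ref{lem:mix}. Each edge $(a,b)$ of this multigraph defines the track that traverses $e$, $a$, $b$ and $w$ in this order. This gives $32P=64^{k+1}$ tracks.

We use one block of level $K$. It has $N=(5\cdot4^K-2)/3<2\cdot4^K\le g$ vertices.

\emph{The burst.} In every constituent block of level $k\le K$, give each track $L/64^k$ \emph{own packets}, whose path is that track. Each block then has $L$ own packets, all of which start at its entry. There are fewer than $g$ blocks.

A track of level $k<K$ lies in exactly $32$ tracks of the parent block. Together these have half as many own packets as it has. Hence fewer than $L(1+\frac12+\frac14+\cdots)=2L$ packets traverse any block from its entry to its exit. Every vertex is the entry or exit of some block, and it is visited only by the packets that traverse that block. So \eqref{eq:embed} gives $C\le52L$. Also $D<4\cdot4^K\le L$.

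\emph{The delivery time.} Fix a FIFO schedule that delivers the burst. For a track $a$, let $f(a)$ be the slot in which its exit sends the last own packet of $a$. Call a track of level $k$ \emph{early} if $f(a)\le kL/8$. We claim that at most half of the tracks of any block are early. At level $0$ no track is early, since $f(a)\ge1$.

Assume the claim at level $k$, and consider a block of level $k+1$ with exit $w$. At most half of its left tracks and at most half of its right tracks are early. By Lemma~\ref{lem:mix}, at most $3/8$ of its tracks are built from two early tracks.

Let $c$ be any other track of the block, built from $a$ and $b$. Apply Lemma~\ref{lem:fifo} along $a$ and along $b$. It shows that $w$ sends every own packet of $c$ after slot $\max\{f(a),f(b)\}>kL/8$. If $c$ is early, then $w$ sends all $L/64^{k+1}$ of these packets in the interval
\[
\bigl(kL/8,\ (k+1)L/8\bigr].
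\]
This interval has $L/8$ slots, so it accommodates at most $1/8$ of the $64^{k+1}$ tracks. The fraction of early tracks is thus at most $3/8+1/8$, which proves the claim.

Some track of level $K$ is therefore not early, and $T>KL/8$. Finally, $K=\Omega(\log n)$, and $\OPT=O(L)$ by Lemma~\ref{lem:opt}.
\end{IEEEproof}

For $L=64^K$ the number of packets is polynomial in $n$. Letting $L$ grow makes the constant $\beta$ of Definition~\ref{def:comp} negligible, which gives our main conclusion.

\begin{corollary}
For shortest-path bursts, the best competitive ratio that FIFO scheduling can guarantee on all unit disk networks with at most $n$ nodes is $\Theta(\log n)$. The order is the same for randomized blind schedulers as for schedulers that know all routes.
\end{corollary}

\subsection{Comparison with Deterministic Blind Schedulers}

\begin{theorem}\label{thm:det}
Let $g\ge4$ and $r=\lfloor\sqrt g\rfloor-1$. For every deterministic blind scheduler on the $g\times g$ grid and every integer $L\ge1$, there is a shortest-path burst with $C\le26L$, $D<2g$ and $T\ge rL/4$. Hence the competitive ratio of the scheduler is $\Omega(n^{1/4})$.
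\end{theorem}

\begin{IEEEproof}
Take layers $0,\ldots,r$ of $r$ vertices each, with all arcs from each layer to the next. There are $r(r+1)<g$ vertices. Put $L$ packets at each vertex of layer $0$.

We choose the routes while simulating the scheduler. For $i<r$, the first $L$ packets sent by the vertices of layer $i$ are directed to the first vertex of layer $i+1$. The next $L$ are directed to the second vertex, and so on, with ties broken arbitrarily. The scheduler's observations never depend on a choice that has not yet been made. It therefore behaves in the same way on the burst whose routes are fixed in advance to be these. If it stalls forever, complete the routes with $L$ packets per vertex; then $T=\infty$. In either case \eqref{eq:embed} gives $C\le26L$.

Assume $T<\infty$. Let $Z_i$ be the sum, over all packets, of the slot in which the packet is sent from layer $i$. Let $\tau_h$ be the first such slot in the $h$-th set of $L$ packets, and put $\tau_{r+1}=T$. The packets of set $h$ are sent from layer $i$ by slot $\tau_{h+1}$. They are sent from layer $i+1$ in distinct slots after $\tau_h$. Therefore
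\[
Z_i\le L\sum_{h=1}^r\tau_{h+1},\qquad
Z_{i+1}\ge L\sum_{h=1}^r\tau_h+\frac{rL^2}{2},
\]
and so $Z_{i+1}-Z_i\ge rL^2/2-LT$. Summing over $i<r$ gives $rLT\ge Z_r\ge r(rL^2/2-LT)$, that is, $T\ge rL/4$. By Lemma~\ref{lem:opt}, $\OPT=O(L+g)$. Now let $L$ grow.
\end{IEEEproof}

Random Opening delivers the same bursts in $O(L\log n)$ expected slots when $L$ is large. Deterministic load equalization can thus be polynomially slower than another blind FIFO scheduler, however accurately it balances the loads.

\section{Conclusion}\label{sec:concl}

For large shortest-path bursts in unit disk networks, one FIFO queue per node costs a factor $\Theta(\log n)$ in delivery time in the worst case. Giving up all per-flow information changes this worst-case factor only by a constant, provided that the scheduler is randomized. For deterministic schedulers it makes the factor polynomial.

We have not optimized the constants, and the results do not predict performance on typical traffic. We do not know whether the term $D\log^3n$ can be reduced to $D\log n$, or whether the ratio $O(\log n)$ is attainable on arbitrary simple routes. The best ratio of a blind scheduler relative to the best FIFO schedule for the same burst also remains open; Theorem~\ref{thm:upper} bounds it by $O(\log n)$.

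\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:main}

Call an epoch \emph{adequate} if $\lambda M\ge C$ and $H\ge D$. We fix an adequate epoch and condition on the state at its start. The remaining routes are suffixes of the original ones, so $C$ and $D$ still bound their congestion and dilation.

We analyze the \emph{ideal execution}, in which a frame is prolonged, if necessary, until all its requests are met. It coincides with the real execution as long as no frame is prolonged. Suppose that the request of $u$ is unmet after $F_s$ slots. By maximality, a node of $\Gamma(u)$ transmitted in each of these slots. Hence a frame of step $s$ is prolonged only if the requests in some $\Gamma(u)$ add up to more than $F_s$.

At the start of a phase, the \emph{stops} of a packet are the closed senders on its remaining route, numbered $0,1,\ldots$ along the route. The first three lemmas use only that routes are simple.

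\begin{lemma}[Movement]\label{lem:move}
In the ideal execution, open nodes are empty between steps. A released packet moves one hop per frame, and it reaches its next stop or its destination within the same step. A packet released in step $s$ was released by its stop $i$ in step $i$, for every $i\le s$. In particular, its stops $0,\ldots,s$ are active.
\end{lemma}

\begin{IEEEproof}
A node is empty when it opens. In every frame an open node sends exactly the packets that it held at the start of the frame. The last group of a step is sent by frame $2H-2$, and routes have at most $H$ hops. This proves the first two statements by induction. In particular, every packet starts a phase at its stop $0$.

A node that releases packets in step $s\ge1$ has not withdrawn. So in step $s-1$ it released everything that it held at the start of that step. The packets that it releases in step $s$ therefore arrived during step $s-1$, and they were released in that step by their preceding stops. Induction on $s$ completes the proof.
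\end{IEEEproof}

\subsection{Every Node Opens}

\begin{lemma}\label{lem:open}
In the ideal execution, a given node $v$ is still closed after the $R$ phases with probability at most $e^{-128\lambda}$.
\end{lemma}

\begin{IEEEproof}
Condition on the history up to the start of a phase in which $v$ is closed. Call a packet \emph{eligible} if it is among the first $M$ in its queue. Give an eligible packet the weight $2^{-s}/M$ if $v$ is its stop $s$, and the weight zero if $v$ is not one of its stops. Let $W$ be the total weight, and let $W'$ be the weight of the packets released in step $0$.

Once a packet has been released, in all later phases $v$ is an earlier-numbered stop for it or is no longer a stop. Over the whole epoch, a packet therefore contributes at most $\sum_{s\ge0}2^{-s}/M=2/M$ to the values of $W'$. Only $\ell(v)\le\lambda M$ packets contribute. Hence, for every outcome,
\begin{equation}\label{eq:budget}
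\sum_{\text{phases}}W'\le2\lambda.
\end{equation}

Suppose first that $W>1/2$. An eligible packet is released in step $0$ exactly when its stop $0$ is active, so $\E W'=W/32$. Since $0\le W'\le W$, we have $W'\ge W/64>1/128$ with probability at least $1/64$.

Suppose now that $W\le1/2$. Then $v$ holds at most $M/2$ packets. For $1\le s\le S$, let $a_s$ be the number of eligible packets whose stop $s$ is $v$. Let $A_s$ be the number of these whose stops $0,\ldots,s-1$ are all active. Markov's inequality gives
\[
\Pr(A_s>m_s\text{ for some }s)\le\sum_{s=1}^S\frac{32^{-s}a_s}{16^{-s}M}\le W\le\frac12 .
\]
Routes are simple, so the $A_s$ do not depend on whether $v$ is active. With probability at least $1/64$, therefore, $v$ is active and $A_s\le m_s$ for all $s$. By Lemma~\ref{lem:move}, at most $A_s$ packets join its queue in step $s-1$. On this event $v$ never withdraws, and it ends the phase with at most $m_S<1$ packets. So it opens.

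Call a phase \emph{productive} if $v$ is open at its end or $W'\ge1/128$. Given the past, every phase is productive with probability at least $1/64$. By \eqref{eq:budget}, if $v$ never opens, at most $256\lambda$ phases are productive. The number of productive phases stochastically dominates a binomial variable with mean $R/64=1024\lambda$. By the Chernoff bound, such a variable is at most half its mean with probability at most $e^{-1024\lambda/8}$.
\end{IEEEproof}

\subsection{The Released Traffic Decays Geometrically}

For a fixed phase, let $Y_s(u)$ be the number of packets that are released in step $s$ and have a sender in $\Gamma(u)$. Many packets may depend on the activity of the same node. The quotas limit this dependence among the packets that are actually released.

\begin{lemma}\label{lem:thin}
Given the history up to the start of the phase,
\[
\Pr\bigl(Y_s(u)>16\lambda M2^{-s}\bigr)\le2^{-12\lambda-4s}.
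\]
\end{lemma}

\begin{IEEEproof}
A \emph{candidate} is a packet that has a sender in $\Gamma(u)$ and at least $s+1$ stops. There are at most $C\le\lambda M$ candidates. The \emph{tail} of a candidate is the set of its stops with numbers in $[s/2,s]$. It has $\tau=\lfloor s/2\rfloor+1$ elements, and $s/2\le\tau\le2^s$.

Put $k=4\lambda$. Let $U$ be the number of ordered $k$-tuples of candidates whose tails are pairwise disjoint and consist of active nodes. The tails are determined before the active nodes are drawn, so
\begin{equation}\label{eq:tuples}
\E U\le(\lambda M\,32^{-\tau})^k\le(\lambda M4^{-s})^k .
\end{equation}

Now consider the packets counted by $Y_s(u)$. By Lemma~\ref{lem:move}, they are candidates with active tails, and each of them was released by its stop $i$ in step $i$. A node releases at most $m_i$ packets in step $i$. So any one node lies in the tails of at most
\[
\sum_{i\ge s/2}m_i\le2M4^{-s}
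\]
of these packets. The tail of one of them thus meets the tails of at most $2\tau M4^{-s}\le2M2^{-s}$ of them, itself included.

Suppose that $Y_s(u)>16\lambda M2^{-s}$. Choose $k$ of these packets one after another, keeping their tails disjoint. At each choice at least $(16\lambda-2k)M2^{-s}=8\lambda M2^{-s}$ packets are available. Hence $U\ge(8\lambda M2^{-s})^k$. By \eqref{eq:tuples} and Markov's inequality, this has probability at most $2^{-(3+s)k}\le2^{-12\lambda-4s}$.
\end{IEEEproof}

\subsection{The Requests Fit in the Frames}

\begin{lemma}\label{lem:frame}
Assume shortest-path routes. Condition on a history up to the start of step $s$, including the choice of active nodes, for which $Y_s(u)\le16\lambda M2^{-s}$. Let $X$ be the sum of the requests in $\Gamma(u)$ in a given frame of this step. Then
\begin{equation}\label{eq:frame}
\Pr(X>F_s)\le2^{-8\lambda-32s}.
\end{equation}
\end{lemma}

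\begin{IEEEproof}
The history determines the released packets and their groups. Write $X=\sum_vX_v$, where $X_v$ counts the packets released by $v$. By Lemma~\ref{lem:move}, $X_v$ depends only on the offset $\xi_v$ of $v$. So the $X_v$ are independent.

Suppose that a packet in group $i$ of $v$ is sent by a node $x\in\Gamma(u)$ in this step. Its route is a shortest path, so this happens in frame $\xi_v+i+d(v,x)$. Since $|d(v,x)-d(v,u)|\le2$, at most five groups of $v$ contribute to the given frame. Thus $X_v\le5b_s$.

A shortest path has at most five nodes in $\Gamma(u)$. For a given packet and each such node, at most one value of the offset puts the transmission in the given frame. Therefore $\E X\le5Y_s(u)/H\le80\lambda b_s$. Using $2^y\le1+y$ for $0\le y\le1$, we get
\[
\E\,2^{X/(5b_s)}\le\prod_v\Bigl(1+\frac{\E X_v}{5b_s}\Bigr)\le e^{16\lambda}\le2^{24\lambda}.
\]
Since $F_s/(5b_s)=32(\lambda+s)$, Markov's inequality gives \eqref{eq:frame}.
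\end{IEEEproof}

\subsection{Completion of the Proof}

Since $\lambda\ge32$, there are at most $2^\lambda$ nodes, at most $2^\lambda$ phases, and at most $2^{2\lambda}$ frames in a step. By Lemmas~\ref{lem:thin} and~\ref{lem:frame}, the probability that some frame is prolonged is at most
\[
2^{2\lambda}\sum_{s\ge0}\bigl(2^{-12\lambda-4s}+2^{2\lambda}\,2^{-8\lambda-32s}\bigr)\le4\cdot2^{-4\lambda}.
\]
By Lemma~\ref{lem:open}, some node stays closed in the ideal execution with probability at most $2^\lambda e^{-128\lambda}$. If neither event occurs, all nodes of the real execution end the epoch open, and hence empty. So an adequate epoch delivers all remaining packets with probability at least $1-2^{-3\lambda}$, from any state.

Next we bound the length of epoch $j$. We have $S=O(\lambda+j)$, so a phase lasts
\[
\sum_{s<S}3HF_s\le480\sum_{s<S}(\lambda+s)(M2^{-s}+H)=O\bigl(\lambda M+H(\lambda+j)^2\bigr)
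\]
slots. This is $O(\lambda^22^j)$. For $j\le\lambda$ the bound is immediate. For $j=\lambda+i$ it follows from $\lambda+j\le2\lambda(1+i)$ and $(1+i)^2=O(2^i)$. Step $0$ alone lasts at least $\lambda M=\lambda^22^j$ slots. Thus epoch $j$ lasts $\Theta(\lambda^32^j)$ slots.

Because $D<n\le2^\lambda$, epoch $j$ is adequate as soon as $2^j\ge\max\{C/\lambda^2,D\}$. The first adequate epoch therefore ends by slot $O(C\lambda+D\lambda^3)$, and it succeeds with probability at least $1-n^{-3}$. The $i$-th epoch after it is $O(2^i)$ times as long, and it is needed with probability at most $2^{-3\lambda i}$. This gives the same bound in expectation.

The competitive ratio follows from Lemma~\ref{lem:opt} and $D<n$. If packets are generated up to slot $t_0$, apply the same argument from the first adequate epoch that starts after $t_0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:simple}}\label{app:simple}

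We change the frames in which the groups are sent. The nested random delays below are related to those of~\cite{Rot}, but they are arranged along a queue instead of along a path.

Write $H=2^h$, where $h\le\lambda$. A releasing node draws independent variables $\xi_{l,a}$, uniform on $\{0,\ldots,2^l-1\}$. It requests the slots for group $i$ in frame
\[
x_i=\sum_{l=0}^h\bigl(2^l\lfloor i/2^l\rfloor+\xi_{l,\lfloor i/2^l\rfloor}\bigr).
\]
Every summand is nondecreasing in $i$ and smaller than $H$, and the summand with $l=0$ equals $i$. So the $x_i$ increase strictly, as FIFO requires, and $x_i<(\lambda+1)H$.

A step now has $(\lambda+2)H\le2^{2\lambda}$ frames, each of $F_s=64\nu\lambda(\lambda+s)b_s$ slots. This lengthens the epochs by a factor $O(\nu\lambda^2)$. At least $H$ frames still follow the last release, so Lemmas~\ref{lem:move}--\ref{lem:thin} remain valid. It suffices to prove \eqref{eq:frame} for the new $F_s$, under the same conditioning.

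Fix $u$, a frame, and a releasing node $v$. Let $b_s\varphi_i(x)$ be the number of packets of group $i$ that would be sent from $\Gamma(u)$ in this frame if $x_i=x$. Then
\[
0\le\varphi_i\le1,\qquad \gamma_i:=\sum_x\varphi_i(x)\le\nu,\qquad X_v/b_s=\sum_i\varphi_i(x_i).
\]

For $i<i'$, let $l(i,i')$ be the largest $l$ with $\lfloor i/2^l\rfloor\ne\lfloor i'/2^l\rfloor$. Take $i_1<\cdots<i_k$ with $k\ge2$, and put $l=l(i_{k-1},i_k)$. The variable $\xi_{l,\lfloor i_k/2^l\rfloor}$ occurs in $x_{i_k}$ and in none of $x_{i_1},\ldots,x_{i_{k-1}}$. Averaging over it bounds the factor $\varphi_{i_k}(x_{i_k})$ by $\nu2^{-l}$. Repeat this for $i_{k-1},\ldots,i_2$, and finally average over $\xi_{h,0}$. For every $k\ge1$ we obtain
\[
\E\prod_{t=1}^k\varphi_{i_t}(x_{i_t})\le\frac{\gamma_{i_1}}{H}\prod_{t=2}^k\nu\,2^{-l(i_{t-1},i_t)}.
\]

Given $i$ and $l<h$, at most $2^l$ indices $i'>i$ have $l(i,i')=l$. Hence $\sum_{i'>i}2^{-l(i,i')}\le\lambda$. Put $z=1/(2\nu\lambda)$. Since $(1+z)^y\le1+zy$ for $0\le y\le1$, expanding the product gives
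\[
\E(1+z)^{X_v/b_s}\le\E\prod_i\bigl(1+z\varphi_i(x_i)\bigr)
\le1+\frac zH\sum_i\gamma_i\sum_{k\ge1}(z\nu\lambda)^{k-1}
=1+\frac{2z}H\sum_i\gamma_i .
\]

Summed over all releasing nodes, the $\gamma_i$ add up to at most $\nu Y_s(u)/b_s\le16\nu\lambda H$. By independence, $\E(1+z)^{X/b_s}\le e^{16}$. Finally, $1+z\ge2^z$ and $zF_s/b_s=32(\lambda+s)$. Markov's inequality yields
\[
\Pr(X>F_s)\le e^{16}\,2^{-32(\lambda+s)}\le2^{-8\lambda-32s}.
\]
The rest of the proof of Theorem~\ref{thm:upper} applies unchanged. \hfill$\blacksquare$

\end{document}
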